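\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\En}{\mathcal{E}}

\title{Optimal inheritance of the spectral gap\\ by blocked and collapsed Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mak and Hobert proved that blocked and collapsed Gibbs samplers have a spectral gap whenever a full Gibbs sampler has one. The worst-case size of the inherited gap is determined here up to a universal constant. Let the target have $K$ coordinates and a conditional independence graph of maximum degree $\Delta$, and let the uniform random scan have gap $\lambda/K$. Every blocked deterministic scan is shown to have gap at least $\lambda/(8\Delta^2)$, whatever the number, sizes and order of the blocks. This is a special case of a bound of order $\lambda/(\Delta\ell)$ for all cycles and mixtures of Gibbs steps, where $\ell$ is a combinatorial parameter of the schedule. For $\ell\ge1$, the bound is optimal in the three parameters simultaneously. An example shows that collapsing, unlike blocking, can slow a deterministic scan by a factor of order $K$ on a graph of bounded degree.
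\end{abstract}

\section{Introduction}

A Gibbs sampler (Geman and Geman (1984), Gelfand and Smith (1990)) explores a distribution by repeatedly redrawing some coordinates from their conditional law given the others. Two standard ways of modifying it are to redraw several coordinates together, which is called blocking, and to integrate some coordinates out, which is called collapsing. Such modifications usually help. They can also hurt, as the Gaussian examples of blocking in Liu, Wong and Kong (1994) and Roberts and Sahu (1997) show. This paper asks how much they can hurt.

We first describe the setting informally. Let $\pi$ be a probability measure on $\mathcal X_1\times\cdots\times\mathcal X_K$, and let $\Pi$ be the projection of $L^2(\pi)$ onto the constants. For $B\subseteq[K]=\{1,\dots,K\}$, the \emph{Gibbs step} $P_B$ is the orthogonal projection that redraws the coordinates in $B$. Given blocks $B_1,\dots,B_g$ that cover $[K]$, where $g\ge2$, one can form a \emph{cycle} or a \emph{mixture},
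\[
P_{B_1}\cdots P_{B_g}\qquad\text{or}\qquad \sum_{d=1}^g w_dP_{B_d},
\]
where the weights are positive and sum to one. When the blocks partition $[K]$, these are the blocked deterministic-scan and random-scan Gibbs samplers. When the partition consists of singletons, the samplers are called \emph{full}. Collapsed cycles and mixtures are the same constructions for a marginal of $\pi$. The spectral gap of such an operator $Q$ is $1-r(Q-\Pi)$, where $r$ denotes the spectral radius.

The main theorem of Mak and Hobert (2026) says that all of these operators have a positive gap as soon as one full sampler does. It gives no bound on that gap. In particular, it leaves open whether blocking can turn a sampler that scales well with $K$ into one that scales badly.

Our answer involves three parameters. The first is $\lambda\in[0,1]$, defined by letting $\lambda/K$ be the gap of the full random scan with equal weights. The second is an upper bound $\Delta\ge1$ for the degrees of a graph with respect to which $\pi$ is Markov. This imposes no restriction, since the complete graph, with $\Delta=K-1$, always qualifies. The third is the \emph{lag} $\ell$ of the sampler.
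\begin{itemize}
\item For a cycle, count for each coordinate $i$ the steps that come after the last update of $i$ and update a neighbor of $i$. The lag is the largest of these counts.
\item For a mixture, let $\delta=\min_i\sum_{d:\,i\in B_d}w_d$ be the smallest probability with which a coordinate is updated. The lag is $(1-\delta)/\delta$.
\end{itemize}

\begin{thm}\label{thm:main}
Suppose that a full Gibbs sampler has a spectral gap. Then $\lambda>0$, and every cycle $Q_{\rm cyc}$ and mixture $Q_{\rm mix}$ of lag at most $\ell$ satisfy
\begin{equation}\label{eq:main}
\norm{Q_{\rm cyc}-\Pi}^2\le\frac{3\Delta\ell}{3\Delta\ell+\lambda},
\qquad
\norm{Q_{\rm mix}-\Pi}\le\frac{3\Delta\ell}{3\Delta\ell+\lambda}.
\end{equation}
In particular, the spectral gap is at least
\begin{enumerate}
\item[(a)] $\lambda/(8\Delta^2)$ for every blocked deterministic-scan Gibbs sampler, and $\lambda/(8m\Delta^2)$ for every cycle that updates no coordinate more than $m$ times;
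\item[(b)] $\lambda/(8\Delta(g-1))$ for every cycle of $g$ Gibbs steps or $g$ collapsed Gibbs steps;
\item[(c)] $\delta\lambda/(3\Delta)$ for every mixture of Gibbs steps or of collapsed Gibbs steps.
\end{enumerate}
For collapsed samplers, $\lambda$ and $\Delta$ still refer to the original target $\pi$.
\end{thm}

\begin{proof}
Section~\ref{sec:steps} shows that $\lambda>0$. Theorems~\ref{thm:gamma}, \ref{thm:cycle} and \ref{thm:mixture} give \eqref{eq:main}, and (a)--(c) are Corollary~\ref{cor:gaps}.
\end{proof}

Part (a) is free of the dimension. If the degree is bounded and the full random scan relaxes in $O(K)$ updates, then every blocked deterministic scan relaxes in $O(1)$ sweeps. The state spaces are arbitrary, and no mixing assumption is made on the conditional distributions inside the blocks. The next theorem shows that \eqref{eq:main} has the right order, and that part (a) has no analogue for collapsed samplers.

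\begin{thm}\label{thm:sharp}
There is a universal constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all integers $\Delta\ge18$ and $\ell\ge1$ and all $\varepsilon\in(0,1]$, there are a target of maximum degree at most $\Delta$ with $\lambda\ge c\varepsilon$ and a cycle of lag at most $\ell$ whose spectral gap is at most $\varepsilon/(c\Delta\ell)$. The same holds for mixtures.
\item[(b)] For every $g\in\{8,12,16,\dots\}$, there is a target with $K=2g+1$ and maximum degree at most $18$ for which all full and blocked deterministic-scan Gibbs samplers have gap at least $c$, while some collapsed deterministic-scan Gibbs sampler has gap at most $10/g$.
\end{enumerate}
\end{thm}

\begin{proof}
See Section~\ref{sec:degree}.
\end{proof}

Earlier quantitative work mostly compares cycles and mixtures built from the \emph{same} steps. Chlebicka, {\L}atuszy\'nski and Miasojedow (2025) proved that the full samplers have a gap simultaneously. Gaitonde and Mossel (2024), Kwon, Jones and Qin (2026) and Kwon (2026) sharpened and extended the comparison. The closest result to Theorem~\ref{thm:main} is the bound
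\begin{equation}\label{eq:DL}
\norm{P_{\{1\}}\cdots P_{\{K\}}-\Pi}^2\le\frac{\Delta^2}{\Delta^2+\lambda}
\end{equation}
for full scans. This is the detectability lemma of Aharonov et al.\ (2009), in the form given by Anshu, Arad and Vidick (2016). For Gibbs samplers it is Theorem~1.2 of Blanca and Rafid (2026). The order $\Delta^2$ is attained on the complete graph by an example of Roberts and Rosenthal (2016); see Kwon (2026), Proposition~3.5. A direct application of \eqref{eq:DL} to $g$ blocks of size $b$ yields a gap of order $\lambda/(b\min\{b\Delta,g\}^2)$, which is $\lambda K^{-3/2}$ when $b=g=\sqrt K$. Theorem~\ref{thm:main} removes all dependence on $b$ and $g$, at the price of a factor $3$ in the special case \eqref{eq:DL}.

For mixtures, gaps of order $\delta$, and in several cases stronger entropy inequalities, are known for finite spin systems under strong spatial mixing or spectral independence. See Blanca et al.\ (2019), Caputo and Parisi (2021), Blanca et al.\ (2022) and the recent preprint arXiv:2612.46366. Those hypotheses concern conditional distributions under all boundary conditions, whereas part (c) uses only the gap for $\pi$ itself. The idea of reducing general blocks to independent sets is taken from Caputo and Parisi (2021) and Blanca et al.\ (2022).

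Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:poincare} converts the gap of a full sampler into a Poincar\'e inequality along independent sets. Section~\ref{sec:inherit} passes from that inequality to cycles, mixtures and their collapsed versions; its main tool is Lemma~\ref{lem:cycle}. Section~\ref{sec:sharp} constructs the examples. Two technical proofs are placed in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gibbs steps and the gap of a full sampler}\label{sec:steps}

Let $K\ge2$, let the spaces $\mathcal X_i$ be Polish, and let $X\sim\pi$, where $\pi$ is not a point mass. Write $L^2_0(\pi)$ for the mean-zero functions in $L^2(\pi)$. For $B\subseteq[K]$, let $X_{-B}$ denote the coordinates outside $B$, and set
\[
P_Bf=\E[f(X)\mid X_{-B}],\qquad R_B=\Id-P_B .
\]
We write $P_i$ and $R_i$ when $B=\{i\}$. These operators are orthogonal projections that preserve $L_0^2(\pi)$, and $R_iP_B=0$ whenever $i\in B$. Define
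\[
\En(f)=\sum_{i=1}^K\norm{R_if}^2,\qquad
\lambda=\inf\{\En(f):f\in L^2_0(\pi),\ \norm f=1\}.
\]
The operator $K^{-1}\sum_iP_i$ is positive, so its spectral gap is $\lambda/K$. Testing with a nonconstant function of one coordinate gives $\lambda\le1$.

If $\lambda=0$, there are unit vectors $f_n\in L^2_0(\pi)$ with $R_if_n\to0$ for all $i$. Then $Qf_n-f_n\to0$ for every full sampler $Q$, so $1$ lies in the spectrum of $Q-\Pi$. The hypothesis of Theorem~\ref{thm:main} therefore implies $\lambda>0$, which we assume until the end of Section~\ref{sec:inherit}.

\subsection{Commuting Gibbs steps}

Let $G$ be a graph on $[K]$, and let $N(i)$ be the set of neighbors of $i$. We call $\pi$ \emph{Markov} with respect to $G$ if, for each $i$, the conditional law of $X_i$ given $X_{-i}$ depends only on $X_{N(i)}$. Fix such a graph, with all degrees at most $\Delta$.

Suppose that $B$ contains neither $i$ nor a neighbor of $i$. Then $P_iP_Bf$ is a function of $X_{-(B\cup\{i\})}$, so $P_iP_B=P_{B\cup\{i\}}P_iP_B=P_{B\cup\{i\}}$. Taking adjoints gives
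\begin{equation}\label{eq:commute}
P_iP_B=P_BP_i=P_{B\cup\{i\}};
\end{equation}
compare Mak and Hobert (2026), Proposition~4.12.

A set $C\subseteq[K]$ is \emph{independent} if it contains no edge of $G$. In that case the projections $P_i$, $i\in C$, commute and have product $P_C$. For a fixed independent set $C$, we use the decomposition of Efron and Stein (1981),
\[
f=\sum_{J\subseteq C}f^J,\qquad f^J=\prod_{i\in J}R_i\prod_{i\in C\setminus J}P_i\,f .
\]
Its terms are orthogonal and $f^\emptyset=P_Cf$. Hence
\begin{equation}\label{eq:ES}
\norm{R_Cf}^2=\sum_{J\ne\emptyset}\norm{f^J}^2,
\qquad\text{and}\qquad
f^J=0\ \text{ if } R_if=0\text{ for some }i\in J.
\end{equation}

\section{A Poincar\'e inequality along independent sets}\label{sec:poincare}

The form $\En$ is a sum of $K$ terms, and one large block can affect many of them at once. This is why a direct use of \eqref{eq:DL} loses powers of the block size. We work instead with
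\[
\gamma=\inf\Bigl\{\max_{C\text{ independent}}\norm{R_Cf}^2:\ f\in L^2_0(\pi),\ \norm f=1\Bigr\},
\]
which involves only one projection at a time.

\begin{thm}\label{thm:gamma}
We have $\gamma\ge\lambda/(3\Delta)$.
\end{thm}

The proof rests on a smoothing estimate. The random set used in it is the one from the probabilistic proof of Tur\'an's theorem (Alon and Spencer (2016)).

\begin{lem}\label{lem:smooth}
Let $V\subseteq[K]$ induce a subgraph with degrees at most $D$, where $D\ge1$. There is a random independent set $C\subseteq V$ such that $A=\E P_C$ satisfies
\[
\sum_{i\in V}\norm{R_iAf}^2\le(3D-1)\inner{(A-A^2)f,f},\qquad f\in L^2(\pi).
\]
\end{lem}

\begin{proof}
All neighborhoods in this proof are taken in the induced subgraph, and $d_i$ is the degree of $i$. Order $V$ uniformly at random, and let $C$ consist of the vertices that precede all their neighbors. Then $\Pr(i\in C)=1/(d_i+1)$, so $\varphi_i=(d_i+1)\mathbf 1\{i\in C\}-1$ has mean zero. Let $S_{ij}=\E\varphi_i\varphi_j$.

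We first show that $\norm S\le3D-1$. We have $S_{ii}=d_i$, and $S_{ij}=-1$ for adjacent vertices. Let $i\ne j$ be nonadjacent, with $n_{ij}$ common neighbors. The union of their closed neighborhoods has $u=d_i+d_j+2-n_{ij}$ elements. Both vertices lie in $C$ exactly when one of them comes first in this union and the other comes first in its own closed neighborhood. Therefore
\[
\Pr(i,j\in C)=\frac1u\Bigl(\frac1{d_i+1}+\frac1{d_j+1}\Bigr),
\qquad 0\le S_{ij}=\frac{n_{ij}}u\le\frac{n_{ij}}{d_i+2}.
\]
Since $\sum_{j\ne i}n_{ij}\le d_i(D-1)$, every row of the symmetric matrix $S$ has absolute sum at most $D+D+(D-1)$. This proves the claim.

Now put $Y=P_Cf-Af$ and $v_i=\E[\varphi_iY]$. Then $\E\norm Y^2=\inner{(A-A^2)f,f}$. The vector
\[
Af+v_i=\E[(1+\varphi_i)P_Cf]
\]
is annihilated by $R_i$, because $1+\varphi_i$ vanishes unless $i\in C$. Thus $\norm{R_iAf}\le\norm{v_i}$. By the Cauchy--Schwarz inequality,
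\[
\Bigl(\sum_i\norm{v_i}^2\Bigr)^2
=\Bigl|\E\Bigl\langle Y,\sum_i\varphi_iv_i\Bigr\rangle\Bigr|^2
\le\E\norm Y^2\sum_{i,j}S_{ij}\inner{v_i,v_j}
\le\E\norm Y^2\,\norm S\sum_i\norm{v_i}^2 .
\]
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Apply Lemma~\ref{lem:smooth} with $V=[K]$ and $D=\Delta$. On $L^2_0(\pi)$ we have $0\le A\le\Id$ and $\lambda A^2\le(3\Delta-1)(A-A^2)$. By the spectral theorem, every point $\mu$ in the spectrum of $A$ on this space satisfies $\lambda\mu\le(3\Delta-1)(1-\mu)$. Hence $1-\mu\ge\lambda/(3\Delta-1+\lambda)\ge\lambda/(3\Delta)$. For a unit vector $f\in L^2_0(\pi)$, it follows that
\[
\E\norm{R_Cf}^2=\inner{(\Id-A)f,f}\ge\frac{\lambda}{3\Delta}.\qedhere
\]
\end{proof}

Hierarchical models have vertices of large degree, but few edges lead upward from any vertex. The following variant, proved in Appendix~\ref{app:levels}, covers them.

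\begin{prop}\label{prop:levels}
Suppose that $[K]$ is partitioned into levels $V_1,\dots,V_L$ and that, for each $k$, every vertex of $V_k$ has at most $D$ neighbors in $V_1\cup\dots\cup V_k$, where $D\ge1$. Then $\gamma\ge\lambda/(20DL^2)$.
\end{prop}

For instance, a model with $h$ hyperparameters and any number of conditionally independent group parameters has $L=2$ and $D=h$.

\section{Quantitative inheritance from a full Gibbs sampler}\label{sec:inherit}

\subsection{Inheritance for cycles}

\begin{thm}\label{thm:cycle}
Every cycle $Q$ of lag $\ell$ satisfies $\norm{Q-\Pi}^2\le\ell/(\ell+\gamma)$.
\end{thm}

The proof of \eqref{eq:DL} follows a single coordinate $i$. The residual $R_if$ vanishes when $i$ is updated, and it can grow only when a neighbor is updated. The next lemma follows a whole independent set at once, with a constant that does not depend on its size. The difficulty is that one block can move mass between many of the components $f^J$. We handle this by weighting each component according to its least disturbed coordinate.

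\begin{lem}\label{lem:cycle}
Let $Q=P_{B_1}\cdots P_{B_g}$ be a cycle of lag $\ell$. For every independent set $C$ and every $f\in L^2(\pi)$,
\[
\norm{R_CQ^*f}^2\le\ell\bigl(\norm f^2-\norm{Q^*f}^2\bigr).
\]
\end{lem}

\begin{proof}
Let $f_0=f$ and $f_t=P_{B_t}f_{t-1}$, so that $f_g=Q^*f$. For $i\in C$, let $t_i$ be the last index with $i\in B_{t_i}$. Define the \emph{age} of $i$ at time $t$ by
\[
a_t(i)=\begin{cases}\infty,&t<t_i,\\ \#\{s:t_i<s\le t,\ B_s\cap N(i)\ne\emptyset\},&t\ge t_i.\end{cases}
\]
For $J\subseteq C$, put $a_t(J)=\min_{i\in J}a_t(i)$, with $a_t(\emptyset)=\infty$. If $a_t(i)=0$, then $R_i$ annihilates $f_{t_i}$ and, by \eqref{eq:commute}, commutes with the steps $t_i+1,\dots,t$. So \eqref{eq:ES} gives
\begin{equation}\label{eq:agezero}
f_t^J=0\quad\text{whenever }a_t(J)=0 .
\end{equation}
Let $\psi(a)=1/a$ for $1\le a<\infty$, with $\psi(0)=1$ and $\psi(\infty)=0$. Set
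\[
\Phi_t=\sum_{J\subseteq C}\psi(a_t(J))\norm{f_t^J}^2 .
\]
We claim that
\begin{equation}\label{eq:potential}
\Phi_t\le\Phi_{t-1}+\norm{f_t-f_{t-1}}^2,\qquad 1\le t\le g.
\end{equation}

Fix $t$, and let $U=\{i\in C:t_i<t,\ B_t\cap N(i)=\emptyset\}$. Step $t$ does not change the ages in $U$, so we may write $b(J)=a_t(J\cap U)=a_{t-1}(J\cap U)$. For $J'\subseteq U$, the map
\[
h\mapsto\sum_{J:\,J\cap U=J'}h^J=\prod_{i\in J'}R_i\prod_{i\in U\setminus J'}P_i\,h
\]
commutes with the contraction $P_{B_t}$, by \eqref{eq:commute}. Since $b(J)$ depends only on $J\cap U$, it follows that
\begin{equation}\label{eq:base}
\sum_J\psi(b(J))\norm{f_t^J}^2\le\sum_J\psi(b(J))\norm{f_{t-1}^J}^2 .
\end{equation}

Next fix $J$, and abbreviate $a=a_t(J)$, $a'=a_{t-1}(J)$ and $b=b(J)$. Since $a,a'\le b$, the numbers $\alpha=\psi(a)-\psi(b)$ and $\alpha'=\psi(a')-\psi(b)$ are nonnegative. We show that
\begin{equation}\label{eq:excess}
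\alpha\norm{f_t^J}^2\le\alpha'\norm{f_{t-1}^J}^2+\norm{f_t^J-f_{t-1}^J}^2 .
\end{equation}
The left side vanishes if $a=0$ or $a=b$, so assume $1\le a<b$. A coordinate of $J$ that has age $a$ at time $t$ then satisfies $t_i<t$ and $i\notin U$, so it had age $a-1$ at time $t-1$. No finite age increases by more than one in a step. Hence $a'=a-1$.

If $a=1$, then $f_{t-1}^J=0$ by \eqref{eq:agezero}, and \eqref{eq:excess} holds because $\alpha\le1$. If $a\ge2$, then
\[
\frac1\alpha=a+\frac{a^2}{b-a}\ \ge\ a+\frac{(a-1)^2}{b-a+1}=1+\frac1{\alpha'},
\]
where the fractions involving $b$ are zero if $b=\infty$. In this case \eqref{eq:excess} follows from the triangle inequality and $(x+y)^2\le(1+1/\alpha')(\alpha'x^2+y^2)$. Summing \eqref{eq:excess} over $J$ and adding \eqref{eq:base} proves \eqref{eq:potential}.

We have $\Phi_0=0$ and $\norm{f_t-f_{t-1}}^2=\norm{f_{t-1}}^2-\norm{f_t}^2$. Therefore $\Phi_g\le\norm f^2-\norm{f_g}^2$. Finally, $a_g(J)\le\ell$ for every nonempty $J$, so \eqref{eq:ES} and \eqref{eq:agezero} give $\norm{R_Cf_g}^2\le\ell\,\Phi_g$.
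\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
For $f\in L_0^2(\pi)$, Lemma~\ref{lem:cycle} and the definition of $\gamma$ give $\gamma\norm{Q^*f}^2\le\ell(\norm f^2-\norm{Q^*f}^2)$. The norm of $Q^*$ on $L^2_0(\pi)$ equals $\norm{Q-\Pi}$.
\end{proof}

\subsection{Inheritance for mixtures}

\begin{thm}\label{thm:mixture}
Every mixture $Q$ of lag $\ell$ satisfies $\norm{Q-\Pi}\le\ell/(\ell+\gamma)$.
\end{thm}

\begin{proof}
Write $Q=\E P_B$ for a random block $B$, and fix an independent set $C$. If $\emptyset\ne J\subseteq C$, then $B$ meets $J$ with probability at least $\delta$, and on that event $(P_Bf)^J=0$. The Cauchy--Schwarz inequality gives $\norm{(Qf)^J}^2\le(1-\delta)\E\norm{(P_Bf)^J}^2$, that is,
\[
\norm{(Qf)^J}^2\le\ell\bigl(\E\norm{(P_Bf)^J}^2-\norm{(Qf)^J}^2\bigr).
\]
The right side is nonnegative for $J=\emptyset$ as well. Summing yields $\norm{R_CQf}^2\le\ell\inner{(Q-Q^2)f,f}$. Thus $\gamma Q^2\le\ell(Q-Q^2)$ on $L_0^2(\pi)$. Since $Q$ is positive, its spectrum on that space lies in $[0,\ell/(\ell+\gamma)]$.
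\end{proof}

\subsection{Consequences for blocked and collapsed samplers}\label{sec:collapsed}

Let $I\subseteq[K]$ be the set of retained coordinates, and let $O=[K]\setminus I$. Identify the $L^2$ space of the marginal on $I$ with the subspace of $L^2(\pi)$ formed by the functions of $X_I$. For $J\subseteq I$, this subspace is invariant under $P_{J\cup O}$, and the restriction of $P_{J\cup O}$ is the collapsed Gibbs step that updates $J$ (Mak and Hobert (2026), Propositions~4.5 and 4.6). A collapsed cycle or mixture is therefore a restriction of its \emph{lift}, which is obtained by adding $O$ to every block. Restriction to an invariant subspace increases neither norms nor spectral radii.

\begin{cor}\label{cor:gaps}
Assertions (a)--(c) of Theorem~\ref{thm:main} hold. The stated numbers are in fact lower bounds for $1-\norm{Q-\Pi}$.
\end{cor}

\begin{proof}
Let $Q$ be a cycle of lag at most $\ell$, where $\ell\ge1$, and put $x=\lambda/(3\Delta\ell)\le1/3$. By Theorems~\ref{thm:gamma} and \ref{thm:cycle},
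\[
1-\norm{Q-\Pi}\ge\frac{1-\norm{Q-\Pi}^2}{2}\ge\frac{x}{2(1+x)}\ge\frac{\lambda}{8\Delta\ell}.
\]
A cycle that updates each coordinate at most $m$ times has lag at most $m\Delta$, which gives (a). A cycle of $g$ steps, such as the lift of a collapsed cycle of $g$ steps, has lag at most $g-1$, which gives (b). For a mixture, Theorems~\ref{thm:gamma} and \ref{thm:mixture} give
\[
1-\norm{Q-\Pi}\ge\frac{\lambda}{\lambda+3\Delta\ell}\ge\frac{\lambda}{3\Delta(1+\ell)}=\frac{\delta\lambda}{3\Delta}.
\]
Lifting does not change $\delta$, so (c) follows.
\end{proof}

\begin{rem}
The hypothesis can be phrased through a full deterministic scan $T$. The inequality $\norm f^2-\norm{Tf}^2\le4\En(f)$ of Gao (2015) gives $\lambda\ge(1-\norm{T-\Pi}^2)/4$. Hence every blocked deterministic scan $Q$ satisfies
\[
1-\norm{Q-\Pi}\ge\frac{1-\norm{T-\Pi}}{32\Delta^2}.
\]
\end{rem}

\begin{rem}
Under the hypothesis of Proposition~\ref{prop:levels}, the factor $3\Delta$ in \eqref{eq:main} can be replaced by $20DL^2$. Suppose that each level is partitioned into blocks in any way, and that the levels are visited in the order $V_L,\dots,V_1$. The lag is then at most $D$, so the gap is at least $\lambda/(42D^2L^2)$, however large the maximum degree is.
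\end{rem}

\section{Optimality and the cost of collapsing}\label{sec:sharp}

A product of $g$ projections onto slowly rotating lines in the plane contracts only by $1-O(1/g)$. This familiar effect appears in Recht and R\'e (2012) and Gaitonde and Mossel (2024). We build it into a marginal of a bounded-degree target whose full samplers are fast. The targets are singular measures, which the setting of Section~\ref{sec:prelim} allows. The number $3.14\ldots$ is written $\uppi$.

\subsection{Background on secret sharing}

We use the standard additive secret-sharing scheme (see Karnin, Greene and Hellman (1983)), preceded by a random encoding that keeps the shares mobile. Let $\Gamma=\mathbb R^2/\mathbb Z^2$. Let $Z$, the \emph{secret}, take values in a Polish space, and fix a Borel injection $\rho$ of that space into $(1/4,1/2)$. For $n\ge2$, a \emph{seed} consists of a uniform angle $\phi$ and uniform elements $\xi_1,\dots,\xi_{n-1}$ of $\Gamma$, all independent. Put
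\[
W=\rho(Z)(\cos\phi,\sin\phi)\in\Gamma,\qquad \xi_n=W-\xi_1-\dots-\xi_{n-1}.
\]
The \emph{shares} $\xi_1,\dots,\xi_n$ determine both $Z$ and the seed. The following lemma is proved in Appendix~\ref{app:sharing}.

\begin{lem}\label{lem:sharing}
Suppose that the seed is independent of $(Y,Z)$, where $Y$ is any random element.
\begin{enumerate}
\item[(i)] Any $n-1$ shares are uniform on $\Gamma^{n-1}$ and independent of $(Y,Z,\phi)$.
\item[(ii)] There is a universal constant $\kappa\ge1$ such that, for each fixed value of $Z$, every square-integrable function $F$ of the shares satisfies
$\Var F\le\kappa\sum_{k=1}^n\E\,\lvert F-\E[F\mid\xi_{-k}]\rvert^2$.
\end{enumerate}
\end{lem}

In both constructions below there is a latent random element $Y$, and finitely many functions of $Y$ are shared using independent seeds. Different shares of a secret are stored in different coordinates of $X$, called its \emph{holders}. The vector $X$ generates the same $\sigma$-algebra as $Y$ together with the seeds.

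By (i), when we condition on a set of coordinates, the incomplete collections of shares are noise: they are jointly independent of $Y$, the angles, and the seeds of the other secrets. If $A_v$ denotes averaging over the seed of the secret $v$, then (ii) gives
\begin{equation}\label{eq:seed}
\norm{f-A_vf}^2\le\kappa\sum_{i\text{ holds }v}\norm{R_if}^2 .
\end{equation}
To see this, apply (ii) conditionally on $Y$ and the other seeds. These variables, together with all shares of $v$ except the one held by $i$, determine $X_{-i}$.

\subsection{Example}

\begin{prop}\label{prop:example}
Let $g\ge8$ be a multiple of $4$, and let $0<\varepsilon\le1/2$. There is a target with $2g+1$ coordinates, maximum degree at most $18$ and $\lambda\ge\varepsilon/(132\kappa)$, for which a collapsed deterministic-scan Gibbs sampler with $g+1$ steps has spectral gap at most $20\varepsilon/g$.
\end{prop}

\begin{proof}
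\emph{The target.} Indices run over $\mathbb Z_g$. Put $\theta=2\uppi/g$ and $q=g/4$, and let $\Lambda$ be the symmetric matrix given by $(\Lambda y)_t=y_{t-1}-2y_t\cos\theta+y_{t+1}$. Its eigenvalues are $2\cos k\theta-2\cos\theta$, so its kernel is spanned by $(\cos t\theta)_t$ and $(\sin t\theta)_t$.

Take independent variables $X_*\sim N(0,(1-\varepsilon)/\varepsilon)$ and $z_0,\eta,y_t\sim N(0,1)$. Set $z_q=X_*+\eta$, and set $z_t=0$ for $t\notin\{0,q\}$. For a parameter $\tau>0$ to be chosen later, let $s=z+\tau\Lambda y$. The coordinates are $*$ and two coordinates $t,t'$ for each $t\in\mathbb Z_g$. Coordinate $*$ stores $X_*$. The others store shares of the following secrets:
\[
\begin{array}{ll}
\omega_t=(y_t,z_t),&\text{held by } t,\ t';\\
s_t,&\text{held by } t-1,\ t,\ t+1;\\
\tilde s_t=s_{t-1}-s_{t+1},&\text{held by } t-2,\ t-1,\ t+1,\ t+2.
\end{array}
\]
Let $\mathcal V_t$ be the set of eight secrets held by $t$. Because $y_t$ cancels in $\tilde s_t$, no secret outside $\mathcal V_t$ involves $\omega_t$. Consequently,
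\begin{equation}\label{eq:info}
X_{-t}\text{ is equivalent to }\bigl(X_*,\ (\omega_j)_{j\ne t},\ \text{the seeds outside }\mathcal V_t\bigr)\text{ together with noise.}
\end{equation}

\emph{The graph.} Join two coordinates other than $*$ when their indices are within cyclic distance $4$, and join $*$ to $q$ and $q'$. All degrees are at most $18$. We check the Markov property for each kind of coordinate.

By \eqref{eq:info}, a draw of $X_t$ given $X_{-t}$ is obtained by redrawing $\omega_t$ given $X_*$, recomputing the secrets in $\mathcal V_t$, encoding them with new angles, and subtracting the shares of the other holders. This uses only neighbors of $t$. Next, $\omega_t$ can be solved for from $s_t,s_{t+1},\omega_{t-1},\omega_{t+1},\omega_{t+2}$, all of which are determined by neighbors of $t'$. So $X_{t'}$ is a function of its neighbors and of an angle independent of $X_{-t'}$. Finally, the law of $X_*$ given the other coordinates depends only on $z_q$, which is determined by $X_q$ and $X_{q'}$.

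\emph{The full sampler.} We use the Efron--Stein inequality in the form $\Id-\prod_kT_k\le\sum_k(\Id-T_k)$, valid for commuting orthogonal projections. Let $D_t$ be conditional expectation given the triple displayed in \eqref{eq:info}. If $f'=\prod_{v\in\mathcal V_t}A_vf$, then \eqref{eq:info} gives $D_tf=P_tf'$. Hence
\[
\norm{f-D_tf}^2\le2\norm{R_tf}^2+2\norm{f-f'}^2\le2\norm{R_tf}^2+2\sum_{v\in\mathcal V_t}\norm{f-A_vf}^2 .
\]
Each secret lies in at most four of the sets $\mathcal V_t$, and each coordinate holds at most eight secrets. So \eqref{eq:seed} implies
\begin{equation}\label{eq:compare}
\norm{R_*f}^2+\sum_t\norm{f-D_tf}^2\le(2+64\kappa)\En(f)\le66\kappa\,\En(f).
\end{equation}

Let $\bar D$ average over $X_*$, $\omega_q$ and the seeds in $\mathcal V_q$. The projections $\bar D$ and $D_t$, $t\ne q$, commute and have product $\Pi$. Thus
\[
\norm{f-\Pi f}^2\le\norm{f-\bar Df}^2+\sum_{t\ne q}\norm{f-D_tf}^2 .
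\]
The maximal correlation of a bivariate normal pair is the absolute value of its correlation (Gebelein (1941)). For $(X_*,z_q)$ it is $\sqrt{1-\varepsilon}$, so $\norm{D_qP_*-\bar D}\le\sqrt{1-\varepsilon}\le1-\varepsilon/2$. Any two orthogonal projections satisfy $\norm{T_1+T_2}\le1+\norm{T_1T_2}$. Applying this to $D_q-\bar D$ and $P_*-\bar D$ gives
\[
\frac\varepsilon2\norm{f-\bar Df}^2\le\norm{f-D_qf}^2+\norm{R_*f}^2 .
\]
Together with \eqref{eq:compare}, the last two displays give $\lambda\ge\varepsilon/(132\kappa)$ for every $\tau>0$.

\emph{The collapsed sampler.} Integrate out all the coordinates $t'$. The retained coordinates determine $X_*$ and $s$. Consider the space of centered Gaussian variables
\[
\mathcal H=\{pX_*+a\cdot s:\ p\in\mathbb R,\ a\in\mathbb R^g\}.
\]
Apart from noise, the retained coordinates other than $t$ reveal exactly $X_*$, $\tilde s_t$, the $s_j$ with $j\notin\{t-1,t,t+1\}$, and some seeds. Conditional expectations of jointly Gaussian variables are linear. The collapsed step $t$ therefore acts on $\mathcal H$ as the orthogonal projection onto $\{a_t=0,\ (\Lambda a)_t=0\}$. Likewise, the collapsed step $*$ acts as the projection onto $\{p=0\}$.

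Write $a=a^0+a^1/\tau$ with $a^0\in\ker\Lambda$ and $a^1\perp\ker\Lambda$. Then
\[
pX_*+a\cdot s=pX_*+a^0\cdot z+\Lambda a^1\cdot y+\tau^{-1}a^1\cdot z,
\]
and the constraints for step $t$ read $a^0_t+a^1_t/\tau=0$ and $(\Lambda a^1)_t=0$. Let $\tau\to\infty$ in the coordinates $(p,a^0,a^1)$. The squared norm converges to the positive definite form
\[
\E(pX_*+a^0\cdot z)^2+\lvert\Lambda a^1\rvert^2,
\]
and the constraints converge to the linearly independent constraints $a^0_t=0$ and $(\Lambda a^1)_t=0$. Hence the matrices of the $g+1$ projections converge.

The limiting projections preserve the subspace $\{a^1=0\}$, which is the span of $X_*,z_0,\eta$. On it, step $*$ projects onto the span of $z_0$ and $z_q$. The condition $a_t^0=0$ makes $a^0$ a multiple of $(\sin(j-t)\theta)_j$, so step $t$ projects onto the span of $X_*$ and
\[
u_t=\eta\cos t\theta-z_0\sin t\theta .
\]
The $u_t$ are unit vectors orthogonal to $X_*$, with $\inner{u_{t-1},u_t}=\cos\theta$ and $u_0=u_g=\eta$. Applied in turn, the limiting steps $1,\dots,g$ send $z_q=X_*+u_0$ to $X_*+\eta\cos^g\theta$. Step $*$ sends this to $(1-\varepsilon+\varepsilon\cos^g\theta)z_q$. The limiting product thus has the eigenvalue
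\[
1-\varepsilon(1-\cos^g\theta)\ge1-\frac{2\uppi^2\varepsilon}g>1-\frac{20\varepsilon}g .
\]
The spectral radius of a matrix is continuous. For large $\tau$, the collapsed sampler therefore has a mean-zero eigenfunction whose eigenvalue has modulus at least $1-20\varepsilon/g$.
\end{proof}

\subsection{Raising the degree}\label{sec:degree}

Splitting each coordinate into $b$ shares can multiply $\lambda$ by $b$, but it does not help a sampler that keeps those shares together.

\begin{lem}\label{lem:split}
Let a target have maximum degree at most $\Delta_0$ and parameter $\lambda_0$, and let $Q_0$ be a cycle or mixture for it. For each integer $b\ge1$, there is a target with maximum degree at most $b(\Delta_0+1)-1$ and $\lambda\ge\min\{b\lambda_0,1/\kappa\}$, and a sampler of the same type and lag as $Q_0$ whose spectral gap is at most that of $Q_0$.
\end{lem}

\begin{proof}
The case $b=1$ is trivial. For $b\ge2$, let $Y$ have the original distribution, and share each $Y_i$ among new coordinates $(i,1),\dots,(i,b)$. By Lemma~\ref{lem:sharing}(i), an update of $(i,k)$ redraws $Y_i$ given $Y_{-i}$, encodes it with a new angle, and subtracts the other shares. This gives the degree bound.

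It also shows that each $P_{(i,k)}$ preserves the space $\mathcal M$ of functions of $Y$ and acts there as the original step $i$. By self-adjointness it preserves $\mathcal M^\perp$, so $\En$ splits over these two subspaces. On $\mathcal M$ it is $b$ times the original form. For $f\in\mathcal M^\perp$ we have $\prod_vA_vf=0$, so \eqref{eq:seed} gives $\norm f^2\le\sum_v\norm{f-A_vf}^2\le\kappa\En(f)$. This proves the bound on $\lambda$.

Replace each block $B$ of $Q_0$ by $B\times[b]$. The lag is unchanged, and the new sampler restricts to $Q_0$ on $\mathcal M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Part (b) follows from Proposition~\ref{prop:example} with $\varepsilon=1/2$ and Theorem~\ref{thm:main}(a).

For (a), let $b=\lfloor(\Delta+1)/19\rfloor\ge\Delta/38$ and $\varepsilon_0=\varepsilon/(2b)$. By Lemma~\ref{lem:split}, it suffices to find a target of maximum degree at most $18$ with $\lambda_0\ge\varepsilon_0/(132\kappa)$, and a sampler of lag at most $\ell$ with gap at most $40\varepsilon_0/\ell$. Indeed, splitting then gives $\lambda\ge\varepsilon/(264\kappa)$ and a gap of at most $760\varepsilon/(\Delta\ell)$.

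For cycles with $\ell\ge8$, apply Proposition~\ref{prop:example} with $\varepsilon_0$ and $g=4\lfloor\ell/4\rfloor\ge\ell/2$, and take the lift of the collapsed sampler. It has lag at most $g$, and its gap is at most $20\varepsilon_0/g$ by Section~\ref{sec:collapsed}.

In the remaining cases, take the bivariate normal distribution with standard marginals and correlation $\sqrt{1-\varepsilon_0}$. The two-projection bound used above gives $\lambda_0\ge\varepsilon_0/2$. The cycle $P_2P_1$ has lag $1$ and maps $x_1$ to $(1-\varepsilon_0)x_1$, which settles cycles with $\ell<8$. The mixture $(P_1+\ell P_2)/(\ell+1)$ has lag $\ell$, and the test function $x_1$ shows that its gap is at most $\varepsilon_0/(\ell+1)$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:levels}}\label{app:levels}

Let $A_k$ be the operator given by Lemma~\ref{lem:smooth} for $V=V_k$. Fix a unit vector $f\in L^2_0(\pi)$, and let $M$ be the maximum of $\norm{R_Cf}^2$ over independent sets $C$. Define
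\[
h_0=f,\qquad h_k=A_kh_{k-1},\qquad e_k=\inner{(\Id-A_k)h_{k-1},h_{k-1}},\qquad\vartheta=1-\norm{h_L}^2 .
\]
Since $A_k^2\le A_k$, we have $\sum_ke_k\le\vartheta$. Let $\lvert h\rvert_k$ be the seminorm whose square is the sum of $\norm{R_ih}^2$ over $i\in V_1\cup\dots\cup V_k$, with $\lvert h\rvert_0=0$.

Let $C\subseteq V_k$ be independent, and let $i$ lie in an earlier level. We have
\[
P_Ch=P_{C\setminus N(i)}h-\sum_{\emptyset\ne J\subseteq C\cap N(i)}h^J,
\]
and $R_i$ commutes with $P_{C\setminus N(i)}$. Hence
\[
\norm{R_iP_Ch}\le\norm{R_ih}+\Bigl(\sum_{\emptyset\ne J\subseteq C\cap N(i)}\norm{h^J}^2\Bigr)^{1/2}.
\]
A given nonempty $J$ occurs for at most $D$ such vertices $i$. Minkowski's inequality gives $\lvert P_Ch\rvert_{k-1}\le\lvert h\rvert_{k-1}+\sqrt D\norm{R_Ch}$. Averaging over $C$, and using Lemma~\ref{lem:smooth} with $A_k-A_k^2\le\Id-A_k$, we obtain
\[
\lvert h_k\rvert_k^2\le\bigl(\lvert h_{k-1}\rvert_{k-1}+\sqrt{De_k}\bigr)^2+3De_k\le\bigl(\lvert h_{k-1}\rvert_{k-1}+2\sqrt{De_k}\bigr)^2 .
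\]
Therefore $\lambda(1-\vartheta)\le\lvert h_L\rvert_L^2\le4DL\vartheta$, and so $\vartheta\ge\lambda/(5DL)$.

The last step is the telescoping argument used for union bounds of Gao's type (see Kwon (2026), Section~5.1). By the Cauchy--Schwarz inequality for the positive operators $\Id-A_k$,
\[
\vartheta\le2\operatorname{Re}\inner{f-h_L,f}=2\operatorname{Re}\sum_k\inner{(\Id-A_k)h_{k-1},f}\le2\sum_k\sqrt{Me_k}\le2\sqrt{ML\vartheta}.
\]
Thus $M\ge\vartheta/(4L)\ge\lambda/(20DL^2)$. \qed

\section{Proof of Lemma~\ref{lem:sharing}}\label{app:sharing}

Given $(Y,Z,\phi)$, any $n-1$ shares are the image of $(\xi_1,\dots,\xi_{n-1})$ under an automorphism of $\Gamma^{n-1}$ followed by a translation. They are therefore uniform, which proves (i).

For (ii), fix the value of $Z$, and let $\nu$ be the law of $W$. Write $e(x)=\exp(2\uppi\mathrm{i}x)$. For nonzero $j\in\mathbb Z^2$, we have $\E\,e(j\cdot W)=J_0(2\uppi\rho(Z)\lvert j\rvert)$, where $J_0$ is the Bessel function. Its modulus is at most
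\[
\beta=\sup_{x\ge\uppi/2}\lvert J_0(x)\rvert .
\]
Here $\beta<1$, because $J_0$ is continuous, tends to $0$ at infinity, and satisfies $\lvert J_0(x)\rvert<1$ for $x>0$.

By Fourier expansion in $\xi_1,\dots,\xi_{n-1}$, the $L^2$ space of the shares is the orthogonal sum of the spaces
\[
H_m=\Bigl\{e\Bigl(\sum_lm_l\cdot\xi_l\Bigr)h(W):h\in L^2(\nu)\Bigr\},\qquad m\in(\mathbb Z^2)^n,\ m_n=0 .
\]
Let $E_k=\E[\,\cdot\mid\xi_{-k}]$. We have
\[
e\Bigl(\sum_lm_l\cdot\xi_l\Bigr)=e\Bigl(\sum_{l\ne k}(m_l-m_k)\cdot\xi_l\Bigr)\,e(m_k\cdot W),
\]
and $W$ is independent of $\xi_{-k}$. So $E_k$ preserves $H_m$, and it acts on $h$ as the orthogonal projection onto the unit vector $\chi_k=e(-m_k\cdot W)$.

For $F\in H_0$, this gives $\norm{F-E_kF}^2=\Var F$. For $m\ne0$, choose $k$ with $m_k\ne0$. Then $\lvert\inner{\chi_k,\chi_n}\rvert\le\beta$, so $E_k+E_n$ has norm at most $1+\beta$ on $H_m$. Hence
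\[
\norm{F-E_kF}^2+\norm{F-E_nF}^2\ge(1-\beta)\norm F^2,\qquad F\in H_m .
\]
Summing over $m$ proves (ii) with $\kappa=1/(1-\beta)$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Aharonov, D., Arad, I., Landau, Z. and Vazirani, U. (2009). The detectability lemma and quantum gap amplification. In \emph{Proc. 41st ACM Symposium on Theory of Computing} 417--426.

Alon, N. and Spencer, J. H. (2016). \emph{The Probabilistic Method}, 4th ed. Wiley.

Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. \emph{Phys. Rev. B} \textbf{93} 205142.

Blanca, A., Caputo, P., Chen, Z., Parisi, D., \v{S}tefankovi\v{c}, D. and Vigoda, E. (2022). On mixing of Markov chains: coupling, spectral independence, and entropy factorization. \emph{Electron. J. Probab.} \textbf{27}. arXiv:2103.07459.

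Blanca, A., Caputo, P., Sinclair, A. and Vigoda, E. (2019). Spatial mixing and nonlocal Markov chains. \emph{Random Structures Algorithms} \textbf{55} 584--614.

Blanca, A. and Rafid, M. T. (2026). Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750.

Caputo, P. and Parisi, D. (2021). Block factorization of the relative entropy via spatial mixing. \emph{Comm. Math. Phys.} \textbf{388} 793--818.

Chlebicka, I., {\L}atuszy\'nski, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. \emph{Ann. Appl. Probab.} \textbf{35} 142--157.

\emph{Degree-free block factorization of entropy from spectral independence.} Preprint, arXiv:2612.46366.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9} 586--596.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

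Gao, J. (2015). Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A} \textbf{92} 052331.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} \textbf{21} 364--379.

Gelfand, A. E. and Smith, A. F. M. (1990). Sampling-based approaches to calculating marginal densities. \emph{J. Amer. Statist. Assoc.} \textbf{85} 398--409.

Geman, S. and Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{6} 721--741.

Karnin, E. D., Greene, J. W. and Hellman, M. E. (1983). On secret sharing systems. \emph{IEEE Trans. Inform. Theory} \textbf{29} 35--41.

Kwon, Y. (2026). Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

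Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} \textbf{81} 27--40.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

Recht, B. and R\'e, C. (2012). Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. In \emph{Proc. 25th Conference on Learning Theory}.

Roberts, G. O. and Rosenthal, J. S. (2016). Surprising convergence properties of some simple Gibbs samplers under various scans. \emph{Int. J. Stat. Probab.} \textbf{5} 51--60.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{59} 291--317.

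\endgroup

\end{document}
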